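# A short proof of the sequencing budget allocation theorem for single-cell RNA-seq

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ntranos and Tse showed that a read budget is best spent, up to constant factors, at a constant number of reads per cell per gene, and that empirical Bayes estimators attain the optimal error. Here we give a short, self-contained proof for all five quantities in their theorem. The setting is the Poisson model with a fixed number of genes and known size factors bounded away from zero and infinity. We assume moment bounds for estimating moments and covariances, a fixed finite parameter for the inactive probabilities, and a compact exponential family on a bounded interval for the distribution. Every lower bound comes from one device, an auxiliary gene that makes a cell's total count independent of its state.

---

A single-cell RNA sequencing experiment divides a budget of reads among cells. Adding cells reduces the sampling error, but leaves each cell more poorly measured. Zhang, Ntranos and Tse¹ posed this as a minimax problem for five quantities: the moments, the covariance matrix, the inactive probability, the pairwise inactive probability and the distribution of gene expression. Their Theorem 1 states that the best depth is of order one read per cell per gene, whatever the budget, and that empirical Bayes (EB) estimators attain the optimal rate. Kim, Kubal and Schiebinger² later studied the non-parametric problem in Wasserstein distance, where the empirical distribution calls for a growing depth.

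The standard tools for such a theorem are of two kinds. Lower bounds use Le Cam's two-point method³ with distributions whose first moments agree, and the resulting Poisson mixtures are compared by series expansion⁴˒⁵. The EB estimator of a distribution maximizes a likelihood over an exponential family, and its accuracy is usually assessed through Fisher information and large-sample theory⁶˒⁷.

In this work we replace both tools by short finite-sample arguments. The first rests on a familiar fact about binomial mixtures: a unit with $N$ trials reveals only the first $N$ moments of the mixing distribution⁸˒⁹. An auxiliary gene brings this fact into the Poisson model, and one lemma then treats all five quantities at all depths. The second uses the square root of the likelihood ratio, as Ibragimov and Has'minskii¹⁰ do. The Cauchy–Schwarz inequality bounds its maximum by an integral, so the likelihood of the counts is never differentiated.

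The main text of ref. 1 states the theorem informally and defers the formal version to a supplementary note, which we were unable to consult. The hypotheses below are therefore our own formalization. They follow that main text and the account in ref. 2, Section 1.2, which records the exponential family assumption, the squared loss and the rate.

## Results

**Model overview.** There are $n$ cells, sequenced at a depth of $r$ reads per cell per gene, so the budget per gene is $b=nr$. Each cell has an expression vector drawn from an unknown distribution and is observed through Poisson counts. The error of a design is the worst-case mean squared error of the best estimator. The precise assumptions are given in Methods.

**Optimal sequencing budget allocation.** Under those assumptions, the error is at least a constant times

$$\min\Big\{1,\ \frac{r+r^{1-k}}{b}\Big\}.$$

For a moment, $k$ is its order. For the other quantities $k=2$, except that $k=1$ for a one-parameter family of distributions. No design therefore improves on the order $1/b$. When $k\ge2$, this order is lost if the depth tends either to infinity or to zero.

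The reason is as follows. Take two populations whose moments of order below $k$ agree. Give each cell one more gene, whose expression brings the cell's total up to a constant. The total count $N$ is now independent of the cell's state, and a cell with $N<k$ says nothing about which population it came from. Only about $n\min\{1,r^k\}$ cells remain, and none is more informative than a noiseless measurement (Supplementary Note 1).

**Optimal estimator.** At a suitable constant depth, the EB estimators have error $O(1/n)=O(1/b)$. Four of them are unbiased and need only a variance bound. For the distribution, the likelihood cannot have a peak narrower than $n^{-1/2}$. A maximizer far from the truth would thus force an integral of the root likelihood ratio to be large, whereas the expectation of that integral is small (Supplementary Note 2).

## Discussion

The allocation rule is due to Zhang et al.¹, and the estimators are classical. Factorial moments are standard, the coefficients for the inactive probability are those of Good and Toulmin¹¹, and the distribution estimator is Efron's⁶, without a penalty. Our form of the two-point bound follows Brown and Low¹². Alternating binomial weights are a well-known way to match moments, and likelihoods for incompletely observed exponential families go back at least to Sundberg¹³. The contribution here is the route through the auxiliary gene and the integral bound (9).

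The proof gives bounds for every number of cells $n\ge2$, but it does not identify the best constant depth. Three features of the statement are unavoidable (Supplementary Note 3). For the mean, constant depth is optimal but shallower designs have the same order of error. For the inactive probability, the constant depth must grow with the parameter $\kappa$. For the distribution, some restriction on the family is needed.

## Methods

**Model.** Fix the number $G$ of genes under study. For independent cells $i=1,\dots,n$, with $n\ge2$,

$$X_i\sim P,\qquad s_i=\gamma_i r,\qquad Y_{ig}\mid X_i,\gamma_i\sim\mathrm{Poi}(s_iX_{ig})\quad\text{independently for }g=1,\dots,G. \tag{1}$$

The size factors $\gamma_i$ are i.i.d., independent of the $X_i$, and lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. They are observed along with the counts, as in Table 1 of ref. 1. We drop the index $i$ when discussing one cell.

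Expression is measured in units of the typical relative abundance $p_g$ of the genes studied. In the notation of ref. 1, $n=n_{\rm cells}$, $r=p_gn_{\rm reads}$ and $b=nr=p_gB$.

For a quantity $\theta$ and a family $\mathcal P$ of distributions on $[0,\infty)^G$, the minimax error is

$$R(n,r)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta(P)|^2,$$

where $|\cdot|$ is the Euclidean norm. Since $G$ is fixed, any other matrix norm changes only the constants.

**Quantities to estimate.** For the first four quantities, $\mathcal P$ is any family that contains all distributions on some cube $[u,u+w]^G$, with $u\ge0$ and $w>0$, and satisfies the moment bound listed. Each quantity is assigned an order $k$.

- The moment $\mathbb E X_g^k$, of order $k\ge1$. We assume $\sup_{\mathcal P}\mathbb EX_g^{2k}<\infty$.
- The covariance matrix of $X$, with $k=2$. We assume $\sup_{\mathcal P}\mathbb EX_g^4<\infty$ for all $g$.
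- The inactive probability $\mathbb Ee^{-\kappa X_g}$, for fixed $0<\kappa<\infty$, with $k=2$.
- The pairwise inactive probability $\mathbb Ee^{-\kappa(X_g+X_{g'})}$, for $g\neq g'$ and such a $\kappa$, with $k=2$.

The fifth quantity is the distribution of one gene, so $G=1$. Relative abundances are bounded, and we let $\mu$ be a $\sigma$-finite measure on an interval $[0,L]$, discrete or not. The family is $\{P_\alpha:\alpha\in A\}$, where $P_\alpha$ has $\mu$-density

$$p_\alpha(x)=e^{\alpha\cdot T(x)-\phi(\alpha)},\qquad \phi(\alpha)=\log\int e^{\alpha\cdot T}d\mu,\qquad \alpha\in\mathbb R^m .$$

We assume that $v\cdot T$ is not $\mu$-a.e. constant for any $v\ne0$. The set $A$ is compact, has non-empty interior, and lies in the interior $\Omega$ of $\{\phi<\infty\}$. Examples are exponential families on a finite grid and the truncated gamma family. The target is $\alpha$, and $k=\min\{m,2\}$.

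**Optimal sequencing budget allocation.** Fix $r_0>0$. For the two inactive probabilities, require $r_0\ge\kappa/(2\gamma_-)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the quantity, the family, $\gamma_\pm$ and $r_0$, but not on $n$, $r$ or the true distribution.

**Theorem 1.** (Optimal budget allocation) *For each of the five quantities, under the assumptions above,*

$$R(n,r)\ \ge\ c\min\Big\{1,\frac{1+r^{-k}}{n}\Big\}=c\min\Big\{1,\frac{r+r^{1-k}}{b}\Big\}\qquad\text{for all }r>0, \tag{2}$$

*and the EB estimator of Table 1 satisfies*

$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta^{\rm EB}-\theta(P)|^2\ \le\ \frac Cn=\frac{Cr}{b}\qquad\text{for all }r\ge r_0. \tag{3}$$

*Hence, as $b\to\infty$, the smallest error over all allocations is $\Theta(1/b)$, and the EB estimator attains it with*

$$r=\Theta(1),\qquad n=\Theta(b).$$

*If $k\ge2$, every sequence of allocations with error $O(1/b)$ has this form. For the distribution, the same conclusions hold under squared total variation loss.*

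The statements about allocation follow at once from the two bounds. Since $r+r^{1-k}\ge1$, (2) gives $R\ge c/b$ for $b\ge1$. For $b\ge2r_0$, the choice $n=\lfloor b/r_0\rfloor$ has $r\in[r_0,2r_0]$, and (3) gives error $O(1/b)$. Finally, error $O(1/b)$ forces $r+r^{1-k}=O(1)$, which for $k\ge2$ means $r=\Theta(1)$. The bounds themselves are proved in Supplementary Notes 1 and 2.

**Empirical Bayes estimators.** Write $(y)_k=y(y-1)\cdots(y-k+1)$. For $Y\sim\mathrm{Poi}(\lambda)$ and real $z$, with $0^0=1$,

$$\mathbb Ez^Y=e^{\lambda(z-1)},\qquad \mathbb E(Y)_k=\lambda^k. \tag{4}$$

Put $V_{ig}=Y_{ig}/s_i$, and let

$$q_\beta(y\mid s)=\int e^{-sx}\frac{(sx)^y}{y!}\,p_\beta(x)\,d\mu(x).$$

This probability is positive and is continuous in $\beta\in\Omega$.

**Table 1. The EB estimators.**

| Quantity | Estimator |
|---|---|
| $k$th moment | $\frac1n\sum_i (Y_{ig})_k/s_i^k$ |
| Covariance entry $(g,g')$ | $\frac1n\sum_i\big(V_{ig}V_{ig'}-\mathbb 1\{g=g'\}V_{ig}/s_i\big)-\frac1{n(n-1)}\sum_{i\ne j}V_{ig}V_{jg'}$ |
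| Inactive probability | $\frac1n\sum_i(1-\kappa/s_i)^{Y_{ig}}$ |
| Pairwise inactive probability | $\frac1n\sum_i(1-\kappa/s_i)^{Y_{ig}+Y_{ig'}}$ |
| Distribution | any measurable maximizer $\hat\alpha$ of $\prod_i q_\beta(Y_i\mid s_i)$ over $\beta\in A$ |

The second row is the sample covariance of the $V_i$, with the Poisson noise subtracted from its diagonal.

## Supplementary Note 1: The lower bound

**Lemma 1.** *Let $P,Q$ be distributions on $\{x\in[0,\infty)^G:\sum_gx_g\le L\}$ with $dQ=(1+h)\,dP$. Suppose that $\mathbb E_P[hf]=0$ for every polynomial $f$ of degree less than $k$, and that*

$$n\,\mathbb E_P[h^2]\,\min\{1,(\gamma_+rL)^k\}\le1. \tag{5}$$

*Then, for any quantity $\theta$ with values in a normed space, every estimator has mean squared error at least $\|\theta(P)-\theta(Q)\|^2/8$ under $P$ or under $Q$.*

*Proof.* Add a gene $0$ with expression $X_0=L-\sum_{g\ge1}X_g$, sequenced as in (1). An estimator is free to ignore its count, so it suffices to prove the bound for the enlarged data $D=(\gamma,Y_0,\dots,Y_G)$. Given $\gamma$ and $X=x$, the counts $y_0,\dots,y_G$ have probability

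$$e^{-sL}\prod_{g=0}^G\frac{(sx_g)^{y_g}}{y_g!}.$$

This is a polynomial in $x$ of degree at most $y_0+\dots+y_G$. Moreover, the total count $N=Y_0+\dots+Y_G$ is $\mathrm{Poi}(sL)$ given $\gamma$ and $X$, so it is independent of $X$.

The likelihood ratio of $D$ under $Q$ against $P$ is $1+H$, where $H=\mathbb E_P[h(X)\mid D]$. By Bayes' formula and the hypothesis on polynomials, $H=0$ when $N<k$. Jensen's inequality and independence now give

$$\mathbb E_PH^2\le\mathbb E_P\big[h(X)^2\,\mathbb 1\{N\ge k\}\big]=\mathbb E_P[h^2]\,\Pr(N\ge k)\le\frac1n .$$

The last step uses (5) and $\Pr(N\ge k)\le\mathbb E(N)_k\le(\gamma_+rL)^k$.

Since $\mathbb E_PH=0$, the likelihood ratio $W$ of all $n$ cells has $\mathbb E_PW^2\le(1+1/n)^n\le e$. If $\sigma^2$ is the larger of the two mean squared errors, the triangle and Cauchy–Schwarz inequalities give

$$\|\theta(P)-\theta(Q)\|\le\mathbb E_P\big[W\|\hat\theta-\theta(P)\|\big]+\mathbb E_Q\|\hat\theta-\theta(Q)\|\le(\sqrt e+1)\,\sigma .$$

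Finally, $(\sqrt e+1)^2<8$. ∎

To prove (2), set

$$\varepsilon^2=c_0\min\{1,(1+r^{-k})/n\}$$

for a small constant $c_0\le1$. If $\mathbb E_Ph^2\le C\varepsilon^2$, the left side of (5) is at most $Cc_0(1+(\gamma_+L)^k)$, which is at most $1$ for small $c_0$. It therefore suffices to find $P,Q\in\mathcal P$, on a fixed bounded set, with equal moments of order below $k$, with $\mathbb E_Ph^2\le C\varepsilon^2$, and with $|\theta(P)-\theta(Q)|\ge c\varepsilon$.

**Moments, covariance and inactive probabilities.** Let $a=w/k$. Under $P$, let every coordinate of $X$ equal $u+aJ$, where $J\sim\mathrm{Bin}(k,\frac12)$. Take $h=\varepsilon(-1)^J$ and $L=G(u+w)$. Then $\mathbb E_Ph^2=\varepsilon^2$, and

$$\mathbb E_P[h\,f(X_g)]=\frac{\varepsilon}{2^k}\sum_{j=0}^k(-1)^j\binom kj f(u+aj).$$

Up to sign, the sum is a $k$th finite difference, so it vanishes for polynomials of degree less than $k$. Thus $Q$ is a distribution on the cube whose moments of order below $k$ equal those of $P$. The same formula gives the gaps.

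- The $k$th moments differ by $\varepsilon\,k!\,(a/2)^k$.
- For $k=2$ the means agree, so each covariance entry differs by $\varepsilon a^2/2$.
- For $k=2$ the inactive probabilities differ by $\varepsilon e^{-\kappa u}(1-e^{-\kappa a})^2/4$. In the pairwise case, $2\kappa$ replaces $\kappa$.

**Distribution.** Fix a closed ball in $A$ with centre $\alpha_0$, and take $c_0$ so small that $3\varepsilon$ is less than its radius. For a unit vector $v$, let $P=P_{\alpha_0-\varepsilon v}$ and $Q=P_{\alpha_0+\varepsilon v}$. The parameters are $2\varepsilon$ apart. As $\phi$ is smooth on $\Omega$,

$$\mathbb E_Ph^2=e^{\phi(\alpha_0+3\varepsilon v)-2\phi(\alpha_0+\varepsilon v)+\phi(\alpha_0-\varepsilon v)}-1\le C\varepsilon^2 .$$

If $m=1$, then $k=1$ and there is no moment to match. If $m\ge2$, then $\mathbb E_QX-\mathbb E_PX$ is a continuous odd function of $v$ on a connected sphere. It therefore vanishes at some $v$, which we choose. This completes the proof of (2). ∎

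## Supplementary Note 2: The upper bound

The first four estimators are unbiased by (4) and independence, so only their variances need to be bounded.

**Moments.** The polynomial $(y)_k^2$ has degree $2k$ and vanishes at $0,\dots,k-1$. It is therefore a linear combination of $(y)_k,\dots,(y)_{2k}$. By (4), each summand of the estimator has second moment at most

$$C\,\mathbb E[X_g^{2k}+X_g^ks^{-k}]\le C(1+r^{-k}).$$

The variance is at most $C(1+r^{-k})/n$, for every $r>0$.

**Covariance.** Every summand in the two averages has second moment at most $C(1+r^{-2})$. For the first average with $g=g'$, this is the case $k=2$ above. In the other cases it follows from conditional independence and $\mathbb E[V_g^2\mid X,\gamma]=X_g^2+X_g/s$.

The first average has independent terms. In the second, each of the $n(n-1)$ terms is uncorrelated with all but at most $4n$ terms. Both variances are thus at most $C(1+r^{-2})/n$.

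**Inactive probabilities.** For $r\ge r_0$ we have $s_i\ge\kappa/2$. Every summand then lies in $[-1,1]$, and the variance is at most $1/n$.

**Distribution.** Choose $\delta\in(0,1]$ so that the closed $\delta$-neighbourhood $A^+$ of $A$ lies in $\Omega$.

**Lemma 2.** *Let $\|\cdot\|$ be a norm on $L^1(\mu)$ that is at most the $L^1$ norm. Then*

$$c|\alpha-\beta|\le\|p_\alpha-p_\beta\|\le C|\alpha-\beta|\qquad\text{for all }\alpha,\beta\in A^+ .$$

*Proof.* By dominated convergence, $\alpha\mapsto p_\alpha$ is continuously differentiable from $\Omega$ to $L^1(\mu)$. Take any sequence of pairs $\alpha_j\ne\beta_j$ in $A^+$. Along a subsequence, $\alpha_j\to\alpha$, $\beta_j\to\beta$ and $(\alpha_j-\beta_j)/|\alpha_j-\beta_j|\to v$. The ratio $\|p_{\alpha_j}-p_{\beta_j}\|/|\alpha_j-\beta_j|$ then tends to

$$\frac{\|p_\alpha-p_\beta\|}{|\alpha-\beta|}\quad\text{if }\alpha\ne\beta,\qquad\qquad \big\|v\cdot(T-\nabla\phi(\alpha))\,p_\alpha\big\|\quad\text{if }\alpha=\beta .$$

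Both limits are finite. Both are non-zero, because no non-trivial linear combination of the coordinates of $T$ is constant. Hence the ratio can approach neither $0$ nor $\infty$. ∎

Let $\alpha\in A$ be the true parameter, let $r\ge r_0$, and define the root likelihood ratio

$$Z(\beta)=\prod_{i=1}^n\sqrt{q_\beta(Y_i\mid s_i)/q_\alpha(Y_i\mid s_i)},\qquad\beta\in A^+.$$

*Step 1: $Z$ is small on average away from $\alpha$.* We have $\mathbb E_\alpha Z(\beta)=\rho^n$, where $\rho=\int\sqrt{dF_\alpha\,dF_\beta}$ and $F_\beta$ is the law of $(\gamma,Y)$ under $P_\beta$. Set

$$\|f\|_*=\sup_{0\le t\le\gamma_-r_0}\Big|\int e^{-tx}f(x)\,d\mu(x)\Big| .$$

This is a norm on $L^1(\mu)$. Indeed, if it vanishes, differentiation at $t=0$ shows that all moments of $f\,d\mu$ vanish, and polynomials are dense in $C[0,L]$.

For $t$ in this range, the statistic $(1-t/s)^Y$ lies in $[0,1]$, and by (4) its mean is $\mathbb Ee^{-tX}$. Hence

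$$c|\alpha-\beta|\le\|p_\alpha-p_\beta\|_*\le\mathrm{TV}(F_\alpha,F_\beta)\le\sqrt{1-\rho^2},$$

where the first inequality is Lemma 2 and the last is Cauchy–Schwarz. It follows that

$$\mathbb E_\alpha Z(\beta)\le e^{-cn|\beta-\alpha|^2}. \tag{6}$$

*Step 2: $Z$ has no narrow peaks.* The Hessian of $\phi$ is bounded on $A^+$. For $\beta\in A$ and $|v|\le\delta$, therefore,

$$p_\beta=e^{\frac12\phi(\beta+v)+\frac12\phi(\beta-v)-\phi(\beta)}\sqrt{p_{\beta+v}\,p_{\beta-v}}\le e^{C|v|^2}\sqrt{p_{\beta+v}\,p_{\beta-v}} .$$

Integrating against the Poisson probabilities and applying Cauchy–Schwarz gives $q_\beta\le e^{C|v|^2}\sqrt{q_{\beta+v}\,q_{\beta-v}}$. Multiplying over cells and using the inequality of arithmetic and geometric means, we obtain

$$Z(\beta)\le e^{Cn|v|^2}\,\frac{Z(\beta+v)+Z(\beta-v)}2 . \tag{7}$$

*Step 3: integration.* By the definition of $\hat\alpha$, we have $Z(\hat\alpha)\ge Z(\alpha)=1$. Put $\beta=\hat\alpha$ in (7) and average over $|v|\le\delta/\sqrt n$:

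$$1\le Cn^{m/2}\int_{|\beta-\hat\alpha|\le\delta/\sqrt n}Z(\beta)\,d\beta . \tag{8}$$

This ball lies in $A^+$, and on it $n|\hat\alpha-\alpha|^2\le2+2n|\beta-\alpha|^2$. Multiplying (8) by $n|\hat\alpha-\alpha|^2$ thus yields

$$n|\hat\alpha-\alpha|^2\le Cn^{m/2}\int_{A^+}\big(1+n|\beta-\alpha|^2\big)Z(\beta)\,d\beta . \tag{9}$$

Take expectations, use (6), and substitute $z=\sqrt n(\beta-\alpha)$:

$$n\,\mathbb E_\alpha|\hat\alpha-\alpha|^2\le C\int_{\mathbb R^m}(1+|z|^2)\,e^{-c|z|^2}dz\le C .$$

This proves (3).

Finally, Lemma 2 with the $L^1$ norm shows that $\mathrm{TV}(P_\alpha,P_\beta)$ is comparable to $|\alpha-\beta|$. So (3) holds for $P_{\hat\alpha}$ under squared total variation loss. So does (2), by Lemma 1 with $\theta(P)=P$ and the same pair of distributions. Theorem 1 is proved. ∎

## Supplementary Note 3: The restrictions in the statement

These remarks are not used in the proof.

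**The mean.** For the first moment, the variance bound of Note 2 and the bound (2) give $R=\Theta((1+r)/b)$ for $b\ge1$. Every bounded depth is therefore optimal up to constants, and the uniqueness statement cannot extend to $k=1$.

**The parameter $\kappa$.** Suppose that $u=0$ and $\kappa\ge1/w$. Use the binomial pair of Note 1 with width $1/\kappa$ in place of $w$, and with $r/\kappa$ in place of $r$ in the definition of $\varepsilon$. This gives

$$R\ge c\min\{1,(r+\kappa^2/r)/b\},$$

with $c$ independent of $\kappa$. Note 2 gives $R\le r/b$ for $r\ge\kappa/(2\gamma_-)$. The optimal depth is thus of order $\kappa$ when $b/\kappa\to\infty$.

For $\kappa=\infty$ the target is $\Pr(X_g=0)$. Take $\varepsilon=1$ and a width small enough for (5). The gap is $1/4$, so $R\ge1/128$ for every design.

**The family of distributions.** Suppose that all distributions on $[0,1]$ are allowed. Given $n$ and $r$, use the binomial pair with $u=0$, $w=\min\{1,1/(2\gamma_+r)\}$, $k=\lceil\log_2n\rceil$ and $\varepsilon=1$. Then (5) holds and $\mathrm{TV}(P,Q)=1/2$. The minimax squared total variation error is therefore at least $1/32$ for every design.
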